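# Instance-Optimal Online Change Point Detection with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online detection of a shift in location when the levels before and after the change, the change time and the noise distribution are all unknown. We construct one procedure, whose only input is the false alarm probability, and prove a finite-sample oracle inequality for it under arbitrary i.i.d. noise. For log-concave noise, the oracle is the likelihood ratio. The inequality has leading constant one and is uniform over all log-concave laws, jump sizes, change times and false alarm levels. A lower bound for procedures that know both distributions matches it, apart from an iterated logarithm. For regular noise this last term is also necessary, and the phase transition for detecting a jump $\kappa$ after $\Delta$ observations is at $I\Delta\kappa^2=2\log\log\Delta$, where $I$ is the Fisher information. We also disprove a conjecture of Yu, Madrid Padilla, Wang and Rinaldo on the signal-to-noise ratio needed under sub-Gaussian noise.

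## 1 Introduction

Yu et al. (2020) developed a finite-sample theory of online change point detection in which every model parameter may vary. For sub-Gaussian noise with known scale $\sigma$, they showed that a CUSUM procedure with false alarm probability $\alpha$ detects a jump $\kappa$ after time $\Delta$ with delay $O\{\sigma^2\kappa^{-2}\log(\Delta/\alpha)\}$, provided that
$$\Delta\kappa^2\sigma^{-2}\gtrsim\log(\Delta/\alpha).\tag{1}$$
They conjectured that every procedure needs (1). They also pointed to two obstacles: a nonparametric model supplies no likelihood, and $\sigma$ is rarely known.

We ask what the missing likelihood costs when everything varies, including the shape of the noise. Our model is the following.

**Assumption 1.** The observations are $X_i=f_i+Z_i$, $i\ge1$, where the $Z_i$ are i.i.d. with an unknown law $F$ on $\mathbb R$. No moments or smoothness are assumed.

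**Assumption 2.** For unknown $\Delta\ge1$, $\mu$ and $\theta\neq0$, we have $f_i=\mu+\theta\,1\{i>\Delta\}$. We put $\kappa=|\theta|$.

Write $\mathbb P_\Delta$ for the law of the data, and $P$ and $Q$ for the laws of one observation before and after the change. A stopping time $T$ has *level* $\alpha\in(0,1)$ if $R^\infty\{T<\infty\}\le\alpha$ for every i.i.d. law $R^\infty$. For a candidate delay $d\ge1$, let $M=(\Delta P+dQ)/(\Delta+d)$ and
$$\Lambda=\sum_{i=1}^{\Delta}\log\frac{dP}{dM}(X_i)+\sum_{i=\Delta+1}^{\Delta+d}\log\frac{dQ}{dM}(X_i),\qquad L=\log\frac{(1+\Delta/d)\log(e\Delta)}{\alpha}.\tag{2}$$
The variable $\Lambda$ is the evidence available to an oracle that knows $P$, $Q$ and $\Delta$. The number $L$ is the evidence needed for an alarm. Our contributions are as follows.

- We construct a level-$\alpha$ procedure $\widehat t$ such that, for every log-concave $F$, all $\mu,\theta,\Delta$, all $d\le\Delta\log(e\Delta)/\alpha$ and all $\varepsilon\in(0,1]$,
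$$\mathbb P_\Delta\{\widehat t\le\Delta+d\}\ \ge\ \mathbb P_\Delta\{\Lambda\ge(1+\varepsilon)L\}-C\varepsilon^{-1}L^{-1/7},\tag{3}$$
where $C$ is an absolute constant. For arbitrary $F$, the same inequality holds against every monotone score.
- We prove a converse. At most change times, a level-$\alpha$ procedure designed for the true $P$ and $Q$ still needs evidence $(1-\varepsilon)\{L-\log\log(e\Delta)\}$.
- For regular noise we determine the optimal delay and the phase transition with their exact constants, including the iterated logarithm. The same procedure attains both.
- In the model of Yu et al. (2020), we show that $\Delta\kappa^2\sigma^{-2}\gtrsim\log\{2\log(e\Delta)/\alpha\}$ suffices. Hence (1) is not necessary.

The main tool is a two-sample statistic that fits a monotone score to a sample and *a translate of that same sample*. For log-concave noise, if the oracle's expected evidence is $J$, this statistic loses at most $C(1+J)^{3/4}$, whatever the sample sizes. The absence of the sample sizes matters, because $J$ can be as small as $\log\log\Delta$. We show that no rank statistic has such a guarantee.

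Section 2 contains the procedure and the upper bounds, and Section 3 treats optimality. Section 4 lists what remains open. The proofs are in the appendices. The letter $C$ denotes positive absolute constants, and $Pg=\int g\,dP$.

### 1.1 Relevant literature

Finite-sample delay bounds in terms of $\sigma^2/\kappa^2$ appear in Maillard (2019), Yu et al. (2020) and Moen (2025). For a fixed pair $(P,Q)$, the delay is known to grow logarithmically with the change time or horizon; see Huang and Veeravalli (2025), Bastian and Kutta (2025), Saha and Ramdas (2026) and Liu et al. (2026). Our lower bounds use the same combination of a change of measure and a pigeonhole argument, which goes back to Lai (1998).

The closest online result is that of Bhattacharyya and Ramdas (2026). Their distribution-free detector has asymptotic delay $\log\Delta/\mathrm{KL}(Q\|P)$ for each pair with positive finite divergence. Saha and Ramdas (2026) obtain first-order optimal delays within general model classes. Ramdas (2026) gives a two-sample procedure that is asymptotically log-optimal for each fixed pair. These results allow changes more general than shifts, but their adaptation to the pair is pointwise. In contrast, (3) is uniform. It covers vanishing jumps, infinite divergences, noise laws that vary with $\Delta$, and delays comparable to $\Delta$.

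Asymptotic adaptation to a fixed noise law with finite Fisher information is classical (Stein, 1956; van Eeden, 1970; Stone, 1975). Saha et al. (2023) treat the log-concave two-sample model, and Feng et al. (2024) use the best monotone score as a benchmark in regression. Uniform finite-sample results are known for estimating the centre of a symmetric log-concave law, up to logarithmic factors (Compton and Valiant, 2025) and up to constant factors (Wang and Gao, 2026). Theorem 2 below is a testing counterpart with leading constant one and without symmetry.

Several of our tools are borrowed. The bound (4) is the device of Turner et al. (2024). Lemma 8(b) is the competitive optimality of log-optimal bets (Bell and Cover, 1980; Larsson et al., 2025). Our fitting criterion is related to score matching (Hyvärinen, 2005) and to the contrastive detector of Puchkin and Shcherbakova (2023). The weighted grid follows multiscale testing (Dümbgen and Spokoiny, 2001; Walther, 2010). Iterated logarithms are familiar from sequential testing (Farrell, 1964) and offline change point detection (Verzelen et al., 2023).

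## 2 Detection delay and type I error control

The procedure repeatedly compares an initial segment of the data with a recent window. We first describe one comparison, between independent samples $Y=(Y_1,\dots,Y_a)$ from $P$ and $Y'=(Y'_1,\dots,Y'_b)$ from $Q$.

**Definition 1 (Scores).** An $(a,b)$-*score* is a pair of measurable functions $u,v\ge0$ with $au+bv\equiv a+b$. We identify it with $v$, and call it monotone, nondecreasing or nonincreasing when $v$ is. Set
$$\Lambda(v)=\sum_{i=1}^a\log u(Y_i)+\sum_{j=1}^b\log v(Y'_j),\qquad G(v)=aP\log u+bQ\log v.$$
Let $J^\uparrow_{a,b}$ be the supremum of $G(v)$ over monotone scores.

If both samples come from one law $R$, the AM–GM inequality gives
$$\mathbb E\,e^{\Lambda(v)}=(Ru)^a(Rv)^b\le1.\tag{4}$$
A nonnegative statistic with mean at most one under every such $R$ is called an *e-value*.

With $M=(aP+bQ)/(a+b)$, the likelihood ratio score $(dP/dM,dQ/dM)$ has expected evidence
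$$J_{a,b}=a\,\mathrm{KL}(P\|M)+b\,\mathrm{KL}(Q\|M).$$
Taking $R=M$ and applying Jensen's inequality shows that $\mathbb E\log E\le J_{a,b}$ for every e-value $E$. If $F$ has a log-concave density $f$, then $f(x-\theta)/f(x)$ is monotone in $x$. The likelihood ratio score then has a monotone version, and $J^\uparrow_{a,b}=J_{a,b}$.

**Definition 2 (Self-shift statistic).** Suppose first that $a\ge b$. For an integer $k$ with $64\le k\le2a$, put
$$\eta=k^{-1/3},\qquad m=\lfloor\eta a\rfloor,\qquad a'=a-m,\qquad \mathrm{rk}(x)=\#\{i\le m:Y_i<x\}.$$
Let $\mathcal V$ be the set of nondecreasing $(a',b)$-scores with $u,v\ge\eta$. Let $\widehat{\mathcal V}\subset\mathcal V$ consist of those that are functions of $\mathrm{rk}(x)$. For $z\ge0$, define
$$\widehat G_z(v)=\frac1m\sum_{i=1}^m\{a'\log u(Y_i)+b\log v(Y_i+z)\}.$$
On $\widehat{\mathcal V}$, this depends on $z$ only through the vector $(\mathrm{rk}(Y_i+z))_{i\le m}$. As $z$ grows, the vector increases through finitely many values. Take the first value for which $\max_{\widehat{\mathcal V}}\widehat G_z\ge k$, and let $\widehat v$ be a maximiser chosen by a fixed rule. If there is no such value, let $\widehat v\equiv1$. Put
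$$E_k=\prod_{i=m+1}^a\widehat u(Y_i)\prod_{j=1}^b\widehat v(Y'_j),\qquad E^+(Y,Y')=\frac14+\sum_{k=64}^{2a}k^{-2}E_k.$$
For $a<b$, set $E^+(Y,Y')=E^+(-Y',-Y)$. In both cases, set $E^-(Y,Y')=E^+(-Y,-Y')$.

The index $k$ is a guess of the available information. The score $\widehat v$ is tuned to the smallest shift that would produce that much information.

We add a third component, which is used only in Theorem 5(a). Fix a sequence $(g_l)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\|g\|_\infty+\|g'\|_\infty$. For $a\ge2$ and $\tau=\pm\{k(a-1)b/(a-1+b)\}^{1/2}$, apply the $(a-1,b)$-score
$$(u,v)=\bigl(1-\tau g_l/(a-1),\ 1+\tau g_l/b\bigr)$$
to the samples $(Y_i-Y_1)_{i\ge2}$ and $(Y'_j-Y_1)_{j\ge1}$. If $u$ or $v$ takes a negative value, use $(1,1)$ instead. Let $E^0$ be the sum of $e^{\Lambda(v)}/(4kl)^2$ over both signs and $1\le k,l\le a+b$. Put $E^0=0$ if $a=1$.

By (4), applied conditionally on the observations used for fitting or centring, $E=E^++E^-+E^0$ is an e-value.

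Next we allocate the false alarm probability. For integers $r\ge4$ and $i,j\ge0$, let $\mathcal T_{r,i,j}$ be the set of integer triples $1\le a\le s<t$ such that

- $a$ is a multiple of $\lceil2^i/r\rceil$, and $s$ and $t$ are multiples of $\lceil2^j/r\rceil$;
- $a\le2^{i+1}$, $\ t-s\le2^{j+1}$ and $t\le2^{i+1}+2^{j+1}$.

Let $\omega(a,s,t)$ be the largest value of
$$\bigl\{32\,r^5(1+2^{i-j})(1+|i-j|)^2(i+1)\log^2(i+2)\bigr\}^{-1}\tag{5}$$
over the sets $\mathcal T_{r,i,j}$ that contain $(a,s,t)$.

> **Algorithm 1.** Online change point detection via self-shift statistics.
>
> **Input:** $X_1,X_2,\dots$ and $\alpha\in(0,1)$.
>
> For $t=2,3,\dots$, stop if there are integers $1\le a\le s<t$ with
> $$E\bigl((X_1,\dots,X_a),(X_{s+1},\dots,X_t)\bigr)\ge\{\alpha\,\omega(a,s,t)\}^{-1}.$$
> **Output:** the stopping time $\widehat t$.

### 2.1 Analysis of Algorithm 1

For a $(\Delta,d)$-score, we evaluate $\Lambda(v)$ on the samples $X_1,\dots,X_\Delta$ and $X_{\Delta+1},\dots,X_{\Delta+d}$.

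**Theorem 1.** *Algorithm 1 has level $\alpha$. Under Assumptions 1 and 2, it satisfies $\mathbb P_\Delta\{\widehat t\le\Delta\}\le\alpha$. Moreover, let $1\le d\le\Delta\log(e\Delta)/\alpha$. For every monotone $(\Delta,d)$-score $v$ and every $\varepsilon\in(0,1]$,*
$$\mathbb P_\Delta\{\widehat t\le\Delta+d\}\ge\mathbb P_\Delta\{\Lambda(v)\ge(1+\varepsilon)L\}-C\varepsilon^{-1}L^{-1/7}.\tag{6}$$
*In particular, (3) holds for every log-concave $F$. In addition,*
$$\mathbb P_\Delta\{\widehat t>\Delta+d\}\le C\bigl\{L/J^\uparrow_{\Delta,d}+(J^\uparrow_{\Delta,d})^{-1/4}\bigr\}.\tag{7}$$

The score in (6) may depend on all the unknown parameters. The remainder tends to zero, uniformly in $F$, $\mu$, $\theta$ and $d$, as soon as $\Delta\to\infty$ or $\alpha\to0$.

**Remark 1 (Arbitrary noise).** Suppose that some closed interval of length $\sigma$ has $F$-probability at least $1/2$. For example, $\sigma$ may be the interquartile range. Covering this interval with intervals of length $\kappa$ gives a half-line $S$ with $|Q(S)-P(S)|\ge\kappa/\{2(\kappa+\sigma)\}$. The likelihood ratio score of the partition $\{S,S^c\}$ is monotone, so Pinsker's inequality yields
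$$J^\uparrow_{\Delta,d}\ge\frac{\Delta d}{2(\Delta+d)}\cdot\frac{\kappa^2}{(\kappa+\sigma)^2}.$$
For $\kappa\le\sigma$, under (1) and at any fixed confidence, (7) therefore gives the delay $O\{\sigma^2\kappa^{-2}\log(\Delta/\alpha)\}$. This needs neither moments nor knowledge of $\sigma$.

**Remark 2 (Irregular noise).** The delay can be much smaller. Let $F$ be uniform on $[0,1]$, let $\alpha$ be fixed, and let $\kappa=\Delta^{-\gamma}$ with $0\le\gamma<1$. Then $\Lambda\ge N\log(1+\Delta/d)$, where $N\sim\mathrm{Bin}(d,\kappa)$ counts the post-change observations outside the support of $P$. For $d\asymp1/\kappa$, inequality (3) gives
$$\mathbb P_\Delta\{\widehat t\le\Delta+d\}\ge\mathbb P\{N\ge2\}-o(1).$$
The delay is thus $O_{\mathbb P}(1/\kappa)$, with no logarithm. This includes the range $\gamma>1/2$, where $\Delta\kappa^2\to0$.

Theorem 1 rests on the following two-sample result.

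**Theorem 2.** *Let $P$ be any law on $\mathbb R$, and let $Q$ be its translate by $\kappa>0$. For all $a,b\ge1$,*
$$\mathbb E\log E^+\ \ge\ J^\uparrow_{a,b}-C(1+J^\uparrow_{a,b})^{3/4}.$$
*If $P$ is log-concave, then $J^\uparrow_{a,b}=J_{a,b}$, which is the largest expected logarithm of any e-value.*

The idea of the proof is as follows. For nondecreasing $v$, the growth $G(v)$ is the difference of two nonnegative terms, each an integral of $P$-probabilities of intervals. Counts estimate these probabilities with small *relative* error. For scores with positive growth, the two terms exceed the optimal growth by at most a logarithmic factor, so the relative accuracy survives the subtraction.

### 2.2 A variation for sub-Gaussian noise

The weights (5) also settle the conjecture of Yu et al. (2020), whose noise need not be identically distributed. Let $\widetilde t$ be the first $t$ such that, for some $1\le a\le s<t$ and with $b=t-s$,
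$$\Bigl(\frac{ab}{a+b}\Bigr)^{1/2}\Bigl|\frac1b\sum_{i=s+1}^tX_i-\frac1a\sum_{i=1}^aX_i\Bigr|\ge\sigma\Bigl\{2\log\frac{2}{\alpha\,\omega(a,s,t)}\Bigr\}^{1/2}.$$

**Proposition 3.** *Suppose that the $X_i$ are independent and $\mathbb Ee^{\lambda(X_i-f_i)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$ and $i$. If the $f_i$ are constant, then $\mathbb P\{\widetilde t<\infty\}\le\alpha$. Under Assumption 2, if $1\le d\le\Delta\log(e\Delta)/\alpha$, $\beta\in(0,1)$ and*
$$\frac\kappa\sigma\Bigl(\frac{\Delta d}{\Delta+d}\Bigr)^{1/2}\ge(2L)^{1/2}+2\log^{1/2}(1/\beta)+C,$$
*then $\mathbb P_\Delta\{\widetilde t\le\Delta+d\}\ge1-\beta$.*

The Orlicz norm assumption of Yu et al. (2020) implies this noise condition, up to an absolute factor in $\sigma$. Taking $d=\Delta$ and $\beta=\alpha$ shows that one procedure has power $1-\alpha$ whenever $\Delta\kappa^2\sigma^{-2}\ge C\log\{2\log(e\Delta)/\alpha\}$. Their conjecture is therefore false.

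### 2.3 Practical and computational issues

Each fit in Definition 2 maximises a separable concave function of at most $m+1$ ordered values. There are at most $m^2+1$ rank vectors, and they can be searched by bisection. We have not tried to reduce the cost of scanning over triples or to optimise constants. Algorithm 1 is meant to establish what is statistically attainable, and its remainder in (6) decreases slowly.

## 3 Optimality

### 3.1 A lower bound on the detection delay

A procedure can spend its whole false alarm budget on one change time. A bound that involves $\log(\Delta/d)$ can therefore hold only for most change times.

**Theorem 4.** *Let $P$ and $Q$ be any pre- and post-change laws. Let $T$ be a stopping time with $R^\infty\{T<\infty\}\le\alpha$ for every mixture $R$ of $P$ and $Q$. For integers $N,d\ge1$, put $L_0=\log\{(1+N/d)/\alpha\}$. Then, for every $x\ge0$,*
$$\frac1N\sum_{\Delta=N}^{2N-1}\Bigl[\mathbb P_\Delta\{\Delta<T\le\Delta+d\}-\mathbb P_\Delta\{\Lambda\ge L_0-x\}\Bigr]_+\le C(1+L_0)^{1/4}e^{-x/2}.$$

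The procedure $T$ may be designed with knowledge of $P$, $Q$, $N$ and $d$. Validity under mixtures is part of having level $\alpha$. It is also required in the model of Yu et al. (2020), whose Orlicz norm bound is preserved by mixing.

Take $x=\varepsilon L_0$. For log-concave noise, the upper bound (3) and this lower bound involve the same variable $\Lambda$, at thresholds $(1+\varepsilon)L$ and $(1-\varepsilon)L_0$. For $N\le\Delta<2N$, we have $L=L_0+\log\log(e\Delta)+O(1)$. Thus, whenever $L_0\to\infty$ and $\log\log(e\Delta)=o(L_0)$, Algorithm 1 needs only $1+o(1)$ times the evidence that any procedure needs. This holds uniformly over all log-concave laws and jump sizes.

### 3.2 The phase transition

We now show that the iterated logarithm is also sharp. The Fisher information of $F$ is
$$I(F)=\sup\{(Fg')^2/Fg^2:\ g\in C_c^1(\mathbb R),\ Fg^2>0\}.$$
When it is finite, $F$ has an absolutely continuous density $f$ and $I(F)=\int f'^2/f$ (Huber, 1964).

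Call $F$ *regular* if $I(F)<\infty$ and, for $Z\sim F$ and $\theta\to0$, the variable $\log\{f(Z)/f(Z+\theta)\}$ has mean $\{1+o(1)\}I(F)\theta^2/2$ and variance $O(\theta^2)$. Gaussian, logistic, Laplace and Student laws are regular.

Fix $\alpha$ and $I\in(0,\infty)$. Consider sequences $\theta=\theta_\Delta\to0$ and $d=d_\Delta\in\mathbb N\cup\{\infty\}$, and set
$$\rho_\Delta=\frac{I\kappa^2}{2L}\cdot\frac{\Delta}{1+\Delta/d}.$$
When $d=\infty$, we read $T\le\Delta+d$ as $T<\infty$.

**Theorem 5.** *(a) Suppose either that $F$ is fixed with $I(F)\ge I$, or that $F$ varies arbitrarily with $\Delta$ and has variance at most $1/I$. If $\liminf\rho_\Delta>1$, then Algorithm 1 satisfies*
$$\inf_\mu\mathbb P_\Delta\{\widehat t\le\Delta+d\}\to1.$$

*(b) Suppose that $F$ is regular with $I(F)=I$. For every stopping time $T$, there is a set $\mathcal G\subset\mathbb N$ of logarithmic density one with the following property. Whenever $\limsup\rho_\Delta<1$,*
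$$\inf_\mu\mathbb P_\Delta\{\Delta<T\le\Delta+d\}\to0\qquad\text{as }\Delta\to\infty\text{ in }\mathcal G.$$

With $d=\infty$, the boundary between detectable and undetectable changes under regular noise is
$$I(F)\,\Delta\kappa^2=2\log\log\Delta.$$
When $\kappa\to0$ and $\Delta\kappa^2/\log\log\Delta\to\infty$, the optimal delay is
$$\{1+o(1)\}\,\frac{2\{\log(\Delta\kappa^2)+\log\log\Delta\}}{I(F)\,\kappa^2}.$$
Part (a) also shows that, under any noise of variance $\sigma^2$, Algorithm 1 is to first order at least as fast as the best procedure for Gaussian noise with known variance $\sigma^2$.

### 3.3 Connections with rank-based methods

Distribution-free procedures are often built on ranks. Our statistic uses the distances between observations, and Theorem 2 would be false without them.

**Proposition 6.** *Fix $J_0,\delta>0$, and let $a$ be sufficiently large. Let $E$ be any e-value for two samples of size $a$ that depends only on the pooled ranks. Then there are a log-concave $P$ and a translate $Q$ with $J_{a,a}\ge J_0-\delta$ and $\mathbb E\log E\le\delta$.*

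## 4 Discussion

For log-concave noise, the difficulty of online detection is described by comparing $\Lambda$ with $L$, and learning the noise costs only $o(L)$ evidence. The familiar ratio $\Delta\kappa^2/\sigma^2$ is the Gaussian small-jump case of this comparison.

The results have the following limits. The term $\log\log\Delta$ is proved necessary only for regular noise. The uniform bound covers delays up to $\Delta\log(e\Delta)/\alpha$, and its remainder is polynomial rather than exponential in $L$. Outside the log-concave class, the uniform comparison is with monotone scores. Some such restriction should be expected, given the impossibility result of Compton and Valiant (2025) for estimation under unimodal noise. We have not treated dependent noise or multiple changes.

## Appendix A. Concentration inequalities and auxiliary results

In both appendices, $\eta\in(0,1/4]$ and $\ell=\log(1/\eta)$. Half-lines may be open or closed, and include $\emptyset$ and $\mathbb R$.

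**Lemma 7.** *Let $\widehat P$ be the empirical law of $m$ independent draws from $P$. With probability at least $1-\eta$, the following bounds hold simultaneously. For every half-line $S$,*
$$|\widehat P(S)-P(S)|\le\eta P(S)+\frac{C\ell}{m\eta}.\tag{8}$$
*For all upper half-lines $S\subset S'$, with $D=S'\setminus S$,*
$$|\widehat P(D)-P(D)|\le\eta P(D)+\frac C{m\eta}\Bigl[\ell+\log\bigl\{1+m\min(P(S),P(S^c))\bigr\}\Bigr].\tag{9}$$

*Proof.* Represent the draws as quantile transforms of uniform variables. The preimage of a half-line is an interval with an endpoint at $0$ or $1$. The preimage of $D$, if nonempty, is an interval with an endpoint at $1-P(S)$. Let $\#\mathcal I$ be the number of uniform variables in $\mathcal I$. It suffices to show, for every interval $\mathcal I\subset[0,1]$ and each of its endpoints $x$, that
$$\bigl|\#\mathcal I-m|\mathcal I|\bigr|\le\eta m|\mathcal I|+C\eta^{-1}\bigl[\ell+\log\{1+m\min(x,1-x)\}\bigr].$$

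First let $x=i/m$ and $|\mathcal I|=l/m$ for integers $i$ and $l$. Put $\lambda=C_0[\ell+\log\{1+\min(i,m-i)\}]$ and $y=\eta l+\lambda/\eta$. Since $2l+y\le3y/\eta$, Bernstein's inequality gives
$$\mathbb P\{|\#\mathcal I-l|>y\}\le2e^{-y^2/(2l+y)}\le2e^{-(\eta^2l+\lambda)/3}.$$
For a large absolute $C_0$, the sum over $l$, $i$ and both orientations is at most $C\eta^{C_0/3-2}\le\eta$.

A general interval is sandwiched between two such intervals, with endpoints moved by at most $1/m$ and the inner one possibly empty. This changes the bound only through $C$. ∎

**Lemma 8.** *Let $Q$ be the translate of $P$ by $\kappa>0$.*

*(a) As a function of real $a,b>0$, $J^\uparrow_{a,b}$ is homogeneous of degree one, nondecreasing in each argument, and at most $a+b$.*

*(b) Every nonincreasing score satisfies $\mathbb Ee^{\Lambda(v)}\le1$. The value $J^\uparrow_{a,b}$ is attained by a nondecreasing score $(u^*,v^*)$, and every nondecreasing score satisfies*
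$$aP(u/u^*)+bQ(v/v^*)\le a+b.\tag{10}$$

*Proof.* (a) Homogeneity is immediate. The upper bound follows from $u\le1+b/a$ and $v\le1+a/b$. If $a_1>a$, put $u_1=(au+a_1-a)/a_1$. Then $(u_1,v)$ is an $(a_1,b)$-score, and $a_1\log u_1\ge a\log u$ by concavity. The argument for $b$ is symmetric.

(b) For nonincreasing $v$ we have $Qv\le Pv$. So (4) gives the first claim, and hence $G(v)\le0$.

By Helly's theorem, a maximising sequence of nondecreasing scores has a subsequence that converges everywhere. The logarithms are bounded above, so the reverse Fatou lemma shows that the limit is a maximiser. Its growth is nonnegative. Thus $u^*>0$ $P$-almost surely and $v^*>0$ $Q$-almost surely.

For $0<t\le1/2$, optimality gives
$$aP\bigl[t^{-1}\log\{1+t(u/u^*-1)\}\bigr]+bQ\bigl[t^{-1}\log\{1+t(v/v^*-1)\}\bigr]\le0.$$
The integrands are at least $-2$. Fatou's lemma, as $t\downarrow0$, yields (10). ∎

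For the next lemma, let $\psi(x)=x-1-\log x$ and $u(y)=1+(b/a)(1-y)$. Define
$$\Psi(y)=-a\log u(y)-b\log y=a\psi(u(y))+b\psi(y),\qquad0<y<1+a/b.$$
This function is convex and vanishes at $y=1$. Since $\psi(x)\ge(\sqrt x-1)^2$, it satisfies
$$\Psi(y)\ge b(\sqrt y-1)^2.\tag{11}$$
Every score with $u,v\ge\eta$ has the decomposition
$$G(v)=B(v)-A(v),\qquad A(v)=P\Psi(v),\qquad B(v)=b(Q-P)\log v.\tag{12}$$

**Lemma 9.** *Let $P$ and $Q$ be arbitrary and let $b\le2a$. Every $(a,b)$-score with $u,v\ge\eta$ satisfies*
$$A(v)\le C\ell\,\{2G(\sqrt v)-G(v)\}.$$

*Proof.* Since $B$ is linear in $\log v$, the expression in braces equals $P\{\Psi(v)-2\Psi(\sqrt v)\}$. Put $y=\sqrt v$ and $c=b/a\le2$. Direct calculation gives $u(y)^2-u(y^2)=c(1+c)(1-y)^2$. Using $\log x\ge1-1/x$ and $u(y)\le1+c$, we obtain
$$\Psi(y^2)-2\Psi(y)=a\log\frac{u(y)^2}{u(y^2)}\ge\frac{ac(1+c)(1-y)^2}{u(y)^2}\ge\frac b3(1-y)^2.$$

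In the other direction, $\psi(x)\le C\ell(\sqrt x-1)^2$ for $x\ge\eta$. Also $(1+y)^2\le4(a+b)/b$, so
$$a\bigl\{\sqrt{u(y^2)}-1\bigr\}^2\le a\{u(y^2)-1\}^2=\frac{b^2}a(1+y)^2(1-y)^2\le12b(1-y)^2.$$
Hence $\Psi(y^2)\le C\ell\,b(1-y)^2$. Integrating the two bounds against $P$ proves the lemma. ∎

**Lemma 10.** *The weights satisfy $\sum\omega(a,s,t)\le1$. Let $1\le d\le\Delta\log(e\Delta)/\alpha$, and let $r\ge L+4$ be an integer. There is a triple with $a\le\Delta\le s<t\le\Delta+d$ and*
$$a\ge(1-2/r)\Delta,\qquad t-s\ge(1-2/r)d,\qquad\log\frac1{\alpha\,\omega(a,s,t)}\le L+C\log r.$$

*Proof.* Counting the choices of $a$, $t-s$ and $t$ gives $|\mathcal T_{r,i,j}|\le8r^3(1+2^{i-j})$. The total weight is therefore at most
$$\frac14\sum_{r\ge4}r^{-2}\sum_{l\in\mathbb Z}(1+|l|)^{-2}\sum_{i\ge0}\frac1{(i+1)\log^2(i+2)}\le\frac14\cdot\frac13\cdot3\cdot4=1.$$

Take $i=\lfloor\log_2\Delta\rfloor$ and $j=\lfloor\log_2d\rfloor$. Obtain $a$ by rounding $\Delta$ down, $s$ by rounding $\Delta$ up, and $t$ by rounding $\Delta+d$ down, each to the multiples prescribed in $\mathcal T_{r,i,j}$. The rounding errors are less than $\Delta/r$, $d/r$ and $d/r$, respectively. Finally, substitute $2^{i-j}\le2\Delta/d$, $\ i+1\le2\log(e\Delta)$, $\ |i-j|\le1+2L$ and $\log(i+2)\le L+C$ into (5). ∎

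## Appendix B. Proofs of the main results

### Proof of Theorem 2

Exchanging and reflecting the samples preserves $J=J^\uparrow_{a,b}$, so assume that $a\ge b$. Since $E^+\ge1/4$, we may also assume that $J$ exceeds a large absolute constant.

Take $k=\lfloor J-J^{3/4}\rfloor$. By Lemma 8(a), $64\le k\le2a$. Use the notation of Definition 2, and put $n=a'+b$ and $\zeta=\ell^2\eta^{-2}$. Since $\eta a\ge k^{2/3}/2\ge8$, we have
$$b\le2a',\qquad\eta n/4\le m\le n,\qquad\eta\ell J+\zeta\le CJ^{2/3}\log^2J.\tag{13}$$

The quantities $G$, $A$, $B$ and $\Psi$ now refer to the sample sizes $(a',b)$. Let $\widehat P$ be the empirical law of $Y_1,\dots,Y_m$. Applying (12) to $\widehat P$ and its translate by $z$ gives $\widehat G_z=\widehat B_z-\widehat A$. In Steps 1–3 we work on the event of Lemma 7.

**Step 1.** We show that, for all $v\in\mathcal V$,
$$|\widehat A-A|\le\eta A+C\zeta,\qquad|\widehat B_\kappa-B|\le\eta B+\eta A+C\zeta.\tag{14}$$

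The function $\Psi(v)$ is the sum of the monotone functions $\Psi(v\vee1)$ and $\Psi(v\wedge1)$, each with values in $[0,n\ell]$. Integrating (8) over their level sets gives $|\widehat A-A|\le\eta A+Cn\ell^2/(m\eta)$. By (13), this is the first bound.

For the second, let $S_y=\{v>y\}$, which is an upper half-line. Then
$$B=b\int_\eta^{n/b}P\bigl((S_y-\kappa)\setminus S_y\bigr)\,\frac{dy}y,$$
and the same identity holds for $\widehat B_\kappa$ with $\widehat P$ in place of $P$. Apply Markov's inequality to $S_y$ when $y>1$, and to $S_y^c$ when $y<1$. With (11), this gives
$$m\min\{P(S_y),P(S_y^c)\}\le\frac{mA}{\Psi(y)}\le\frac nb\cdot\frac A{(\sqrt y-1)^2}.$$
Hence (9) yields
$$|\widehat B_\kappa-B|\le\eta B+\frac{Cb}{n\eta^2}\int_\eta^{n/b}\Bigl[\ell+\log\frac nb+\log(1+A)+\log\{1+(\sqrt y-1)^{-2}\}\Bigr]\frac{dy}y.$$
The last term in the bracket contributes at most $C\ell$ to the integral. Also $\int_\eta^{n/b}dy/y=\ell+\log(n/b)$ and $(b/n)\log^2(en/b)\le C$. It follows that
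$$|\widehat B_\kappa-B|\le\eta B+C\ell\eta^{-2}\{\ell+\log(1+A)\}.$$
For $c\ge\eta$ we have $c\log(1+A)\le\eta A+c\log(c/\eta)$. Taking $c=C\ell\eta^{-2}$ proves (14).

**Step 2.** We show that the search in Definition 2 stops no later than $z=\kappa$. Let $\Gamma=\sup_{\mathcal V}G$.

For any nondecreasing $(a',b)$-score $v$, the score $(1-\eta)v+\eta$ belongs to $\mathcal V$. By concavity, its growth is at least $(1-\eta)G(v)$. Since $a'\ge(1-\eta)a$, Lemma 8(a) gives $(1-\eta)^2J\le\Gamma\le J$.

Choose $v\in\mathcal V$ with $G(v)\ge\Gamma-1\ge0$. The class $\mathcal V$ is closed under square roots, so Lemma 9 gives $A(v)\le C\ell J$. Then $B(v)=G(v)+A(v)\le C\ell J$ as well. By (13) and (14), for large $J$,
$$\widehat G_\kappa(v)\ge\Gamma-1-C\eta\ell J-C\zeta\ge k.$$

Now replace $v(x)$ by the value of $v$ at the smallest $Y_i\ge x$ with $i\le m$. If there is no such point, use the largest value permitted in $\mathcal V$. The new score lies in $\widehat{\mathcal V}$, is at least $v$, and agrees with $v$ at $Y_1,\dots,Y_m$. Its value of $\widehat G_\kappa$ is therefore also at least $k$.

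Consequently, $\widehat v$ maximises $\widehat G_z$ over $\widehat{\mathcal V}$ for some $z\le\kappa$, and the maximum $\widehat\Gamma$ is at least $k$.

**Step 3.** We bound the true growth of $\widehat v$. The class $\widehat{\mathcal V}$ is also closed under square roots. Lemma 9, applied to $\widehat P$ and its translate by $z$, gives $\widehat A(\widehat v)\le C\ell\widehat\Gamma$. Since $\widehat v$ is nondecreasing,
$$\widehat B_\kappa(\widehat v)\ge\widehat B_z(\widehat v)=\widehat\Gamma+\widehat A(\widehat v).$$
By (14), $B\ge(1-\eta)\widehat B_\kappa-\eta A-C\zeta$ and $A\le(1+2\eta)\widehat A+C\zeta$. Therefore, for large $J$,
$$G(\widehat v)\ge(1-\eta)\widehat\Gamma-5\eta\widehat A(\widehat v)-C\zeta\ge(1-C\eta\ell)\widehat\Gamma-C\zeta\ge k-J^{3/4}.$$

**Step 4.** Given $Y_1,\dots,Y_m$, the mean of $\log E_k$ is $G(\widehat v)$. Use $E^+\ge k^{-2}E_k$ on the event of Lemma 7, and $E^+\ge1/4$ outside it. This gives
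$$\mathbb E\log E^+\ge(1-\eta)(k-J^{3/4}-2\log k)-\log4\ge J-CJ^{3/4}.\qquad∎$$

### Proof of Theorem 1

Markov's inequality and Lemma 10 give level $\alpha$. The bound on $\mathbb P_\Delta\{\widehat t\le\Delta\}$ follows, since this event depends only on pre-change data.

By reflection, assume that $\theta>0$. Put $n=\Delta+d$, $J=J^\uparrow_{\Delta,d}$ and $r=\lceil J+L\rceil+4$. Let $(u^*,v^*)$ be the optimal $(\Delta,d)$-score from Lemma 8. Write $\Lambda^*=\Lambda(v^*)=\sum_{i\le n}\xi_i$, so that $\mathbb E\Lambda^*=J$.

**Step 1.** Take the triple $(a,s,t)$ from Lemma 10, and let $W=\log E^+$ for this triple. By Lemma 8(a), $J-2\le J^\uparrow_{a,t-s}\le J$. Theorem 2 and Lemma 10 give
$$\mathbb EW\ge J-Cr^{3/4},\qquad\{\widehat t>n\}\subset\{W<L+C\log r\}.\tag{15}$$

**Step 2.** We show that $\mathbb Ee^{W-\Lambda^*}\le1$. Let $\phi_1,\dots,\phi_n\ge0$ be deterministic functions with $\sum_i\phi_i\equiv n$, nonincreasing for $i\le\Delta$ and nondecreasing for $i>\Delta$. Their averages over these two index sets form a nondecreasing $(\Delta,d)$-score. By the AM–GM inequality and (10),
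$$\prod_{i\le n}\mathbb E\{\phi_i(X_i)e^{-\xi_i}\}\le1.\tag{16}$$

Fix $k$, and let $\mathcal S$ index the observations used to fit the score in $E_k$. Given these observations, $E_k=\prod_i\phi_i(X_i)$ for functions of the above kind, with $\phi_i\equiv1$ on $\mathcal S$ and on unused indices. This is true whichever of the two samples is larger. Hence (16) gives
$$\mathbb E\bigl\{E_ke^{-\Lambda^*}\mid X_i,\ i\in\mathcal S\bigr\}\le\prod_{i\in\mathcal S}\frac{e^{-\xi_i}}{\mathbb Ee^{-\xi_i}}.$$
The denominators are finite by (10), and the right side has mean one. Also $\mathbb Ee^{-\Lambda^*}\le1$ by (16). The weights in $E^+$ sum to less than one, which proves the claim.

It follows that $\mathbb E(W-\Lambda^*)_+\le1$. With (15), we obtain $\mathbb E(\Lambda^*-W)_+\le Cr^{3/4}$. Markov's inequality and (15) now give, for $x>0$,
$$\mathbb P_\Delta\{\widehat t>n,\ \Lambda^*\ge L+x\}\le\mathbb P_\Delta\{(\Lambda^*-W)_++C\log r\ge x\}\le Cr^{3/4}/x.\tag{17}$$

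**Step 3.** We prove (7). Each $\xi_i$ is at most $\log\{n/\min(\Delta,d)\}\le L+1$. For $\lambda\ge0$ and $x\le\lambda$, we have $x^2\le(2+\lambda)(e^{-x}-1+x)$. Inequality (10) with $u=v=1$ gives $\sum_i\mathbb Ee^{-\xi_i}\le n$. Therefore
$$\mathrm{Var}(\Lambda^*)\le(L+3)\sum_i\mathbb E(e^{-\xi_i}-1+\xi_i)\le(L+3)J.$$
The bound (7) is trivial unless $J\ge\max(4L,1)$. In that case, apply Chebyshev's inequality to $\{\Lambda^*<J/2\}$, and (17) with $x=J/4$.

**Step 4.** We prove (6), and may assume that $L\ge1$. If $J>L^{8/7}$, then (6) follows from (7). If $v$ is nonincreasing, the probability on the right of (6) is at most $e^{-L}$ by Lemma 8(b), and (6) is again immediate.

In the remaining case $r\le CL^{8/7}$, and (16) gives $\mathbb Ee^{\Lambda(v)-\Lambda^*}\le1$. Using (17) with $x=\varepsilon L/2$, we conclude that
$$\mathbb P_\Delta\{\widehat t>n,\ \Lambda(v)\ge(1+\varepsilon)L\}\le e^{-\varepsilon L/2}+\frac{CL^{6/7}}{\varepsilon L}\le C\varepsilon^{-1}L^{-1/7}.\qquad∎$$

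### Proof of Proposition 3

Each centred contrast is sub-Gaussian with variance factor $\sigma^2$. A union bound and Lemma 10 give the false alarm bound.

For the delay, take the triple from Lemma 10 with $r=\lceil L\rceil+4$. In units of $\sigma$, its threshold is at most $(2L+C\log r)^{1/2}\le(2L)^{1/2}+C$. In the same units, the absolute mean of its contrast is at least
$$(1-2/r)^{1/2}\,\frac\kappa\sigma\Bigl(\frac{\Delta d}{\Delta+d}\Bigr)^{1/2}.$$
We have $1-2/r\ge1/2$ and $L^{1/2}/r\le1$. So, if the constant in the hypothesis is large enough, this mean exceeds the threshold by at least $\{2\log(1/\beta)\}^{1/2}$. The sub-Gaussian tail bound completes the proof. ∎

### Proof of Theorem 4

Let $p$ and $q$ be densities of $P$ and $Q$ with respect to a common measure. Put $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, $\ h=\min(N,d)H^2(P,Q)$ and $n=\Delta+d$.

**Step 1.** For $\Delta\ge N$, the Cauchy–Schwarz and triangle inequalities give
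$$\Delta H^2(P,M)+dH^2(Q,M)\ge(\Delta d/n)H^2(P,Q)\ge h/2.$$
Hence $\mathbb Ee^{-\Lambda/2}\le e^{-h/4}$. If $h\ge2L_0$, then $\mathbb P_\Delta\{\Lambda<L_0-x\}\le e^{-x/2}$, and the theorem follows. Assume from now on that $h<2L_0$.

**Step 2.** Divide $[N,2N)$ into $K=\lceil(1+L_0)^{1/2}\rceil$ intervals of equal length. For each $\Delta$, let $\Delta'$ be the least integer in its interval. Put $n'=\Delta'+d$ and $M'=(\Delta'P+dQ)/n'$.

The mixing weights of $M$ and $M'$ differ by at most $d\Delta'/(Knn')$. The density of $M'$ is at least $d\Delta'(p+q)/n'^2$. Therefore
$$n\chi^2(M\|M')\le\frac{d\Delta'}{K^2n}\int\frac{(p-q)^2}{p+q}\le\frac{4h}{K^2}\le8.$$
Let $U=\sum_{i\le n}\log(dM/dM')(X_i)$. By the AM–GM inequality, $\mathbb E_\Delta e^U\le\{1+\chi^2(M\|M')\}^n\le e^8$.

**Step 3.** On the first $n$ observations, the log density of $\mathbb P_\Delta$ with respect to $(M')^\infty$ is $\Lambda+U$. For every real $y$, it follows that
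$$\mathbb P_\Delta\{\Delta<T\le n\}\le\mathbb P_\Delta\{\Lambda\ge L_0-x\}+e^{8-y}+e^{L_0-x+y}(M')^\infty\{\Delta<T\le n\}.$$
The last probability is at most $\alpha$. Within one interval $M'$ is fixed, so these probabilities sum to at most $\alpha d$. Their average over $[N,2N)$ is thus at most $\alpha\min(1,Kd/N)\le2Ke^{-L_0}$.

The left side of the theorem is consequently at most $e^{8-y}+2Ke^{y-x}$. Choose $e^y=K^{-1/2}e^{x/2}$. ∎

### Proof of Theorem 5

**Step 1.** For part (a), replace $d$ by $\min(d,\lfloor\Delta\log\Delta\rfloor)$. This changes $\rho_\Delta$ by a factor $1+o(1)$. Consider sample sizes $a,b$ such that $n_e=ab/(a+b)$ is asymptotic to $\Delta d/(\Delta+d)$. Then $L\to\infty$ and $L/n_e=O(\kappa^2)$.

Let $w>0$ be fixed, and suppose that the functions $g=g_\Delta$ satisfy
$$\kappa\|g\|_\infty\to0,\qquad\max(Pg^2,Qg^2)\le w+o(1),\qquad\liminf\frac{n_e\{(Q-P)g\}^2}{2wL}>\rho'>1.\tag{18}$$
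Take $|\tau|\sim(2n_eL/w)^{1/2}$, with the sign of $(Q-P)g$, and the score $(1-\tau g/a,\,1+\tau g/b)$. Both perturbations tend to zero uniformly.

Since $\log(1+x)\ge x-\{1/2+o(1)\}x^2$ as $x\to0$, the variable $\Lambda(v)$ is bounded below by a sum of independent terms. This sum has variance $O(\tau^2/n_e)=O(L)$, and its mean is at least
$$\tau(Q-P)g-\{1+o(1)\}\frac{\tau^2w}{2n_e}\ge\{2\sqrt{\rho'}-1-o(1)\}L.$$
By Chebyshev's inequality, $\mathbb P\{\Lambda(v)\ge(1+\varepsilon)L\}\to1$ for some fixed $\varepsilon>0$.

**Step 2.** Suppose that $F$ has variance at most $w=1/I$. Let $g(x)$ be $x$ minus the mean of $P$, truncated at $\pm\kappa^{-1/2}$. Chebyshev's inequality gives $|(Q-P)g|\ge\{1-o(1)\}\kappa$, so (18) holds. The score is monotone, and (6) proves the claim.

Suppose instead that $F$ is fixed with $I(F)\ge I$. Condition on $Z_1$. The pre-change variables $X_i-X_1$, $i\ge2$, then follow a fixed translate $F_1$ of $F$, which does not depend on $\mu$. For each $l$, the change alters the mean of $g_l(X_i-X_1)$ by $\theta\{F_1g_l'+o(1)\}$. By the definition of $I(F_1)=I(F)$, some $g_l$ therefore satisfies (18) for the centred observations, with $w=F_1g_l^2$.

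Take the triple from Lemma 10 with $r=\lceil L\rceil+4$, and the term of $E^0$ with this $l$ and $k=\lceil2L/w\rceil=o(n_e)$. By Step 1, $\log E^0\ge(1+\varepsilon)L-O(\log L)$ with conditional probability tending to one. This exceeds the logarithm of the threshold. Dominated convergence over $Z_1$ proves (a).

**Step 3.** For part (b), we first construct $\mathcal G$. Let $\mathbb P_0=F^\infty$. Define $V_t=\mathbb P_0\{T<\infty\mid X_1,\dots,X_t\}$ for all values of the observations, by integrating the later coordinates against $F$. Define a measure on the integers by
$$\nu\{t\}=\mathbb P_0\{T=t\}+\mathbb E_0(V_t-V_{t-1})^2.$$
Since $V$ is a martingale with values in $[0,1]$, the total mass of $\nu$ is at most $2$.

For $i\ge3$, put $\nu_i=\nu(2^i/i,\ i2^{i+2}]$. For each $t$, the sum of $1/\log i$ over those $i$ whose interval contains $t$ is bounded by an absolute constant. Hence $\sum_i\nu_i/\log i<\infty$. Call $i$ *good* if $\nu_i\le(\log i)/i$. The reciprocals of the other indices are summable, so the good indices have density one.

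For each good $i$, discard the integers $\Delta\in[2^i,2^{i+1})$ such that
$$\nu(\Delta,\Delta+d]>d\,2^{-i}(\log i)^2/i\quad\text{for some }d\le i\Delta.$$
To count them, take the least discarded $\Delta$ with a corresponding $d$, remove $[\Delta,\Delta+d)$, and repeat. The resulting intervals $(\Delta,\Delta+d]$ are disjoint and have total mass at most $\nu_i$. So at most $2^i/\log i$ integers are discarded.

The remaining integers in the good blocks form a set $\mathcal G$ of logarithmic density one. For $\Delta\in\mathcal G\cap[2^i,2^{i+1})$ and $d\le i\Delta$, we have
$$\nu(\Delta,\Delta+d]\le\min(1,2d/\Delta)(\log i)^2/i=e^{-\{1-o(1)\}L}.\tag{19}$$

**Step 4.** Choose $\rho'$ with $\limsup\rho_\Delta<\rho'<1$, and let $\Delta\to\infty$ in $\mathcal G$.

If $d\le i\Delta$, take $\mu=-\theta d/(\Delta+d)$. By regularity, the log likelihood ratio of the first $\Delta+d$ observations against $\mathbb P_0$ has $\mathbb P_\Delta$-mean $\{\rho_\Delta+o(1)\}L$ and variance $O(L)$. A change of measure and (19) give
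$$\mathbb P_\Delta\{\Delta<T\le\Delta+d\}\le o(1)+e^{\rho'L}\nu(\Delta,\Delta+d]\to0.$$

If $d>i\Delta$, then $L\sim\log i$. Take $\mu=-\theta$, so that $Q=F$, and put $\Delta'=\lceil\Delta/i\rceil$. Then
$$\mathbb P_\Delta\{\Delta<T<\infty\}=\mathbb E_\Delta[V_\Delta1\{T>\Delta\}]\le\mathbb E_\Delta[V_{\Delta'}1\{T>\Delta'\}]+\mathbb E_\Delta|V_\Delta-V_{\Delta'}|.$$
On the first $\Delta'$ observations, the divergence of $\mathbb P_\Delta$ from $\mathbb P_0$ is $O(L/i)\to0$. By Pinsker's inequality, the first term is $\mathbb P_0\{\Delta'<T<\infty\}+o(1)$, which tends to zero.

The log likelihood ratio of the first $\Delta$ observations has mean $\{\rho_\Delta+o(1)\}L$ and variance $O(L)$. Also $\mathbb E_0(V_\Delta-V_{\Delta'})^2\le\nu_i$. For every $\delta>0$, it follows that
$$\mathbb P_\Delta\{|V_\Delta-V_{\Delta'}|>\delta\}\le o(1)+e^{\rho'L}\delta^{-2}(\log i)/i\to0.$$
Since $V$ is bounded, the second term also tends to zero. ∎

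### Proof of Proposition 6

For $j=1,\dots,K$, put $\gamma_j=e^j/(1+e^j)$. Let $P_j$ have the log-concave density
$$\gamma_j(1-\gamma_j)\exp\{(1\{x<0\}-\gamma_j)x\},$$
and let $Q_j$ be its translate by $2[J_0/\{a\gamma_j(1-\gamma_j)\}]^{1/2}$.

Apply the distribution function of $(P_j+Q_j)/2$ to all observations. This preserves the ranks and gives the two samples densities $1-h_j$ and $1+h_j$ on $(0,1)$. Here $h_j$ is $\tanh\{\tfrac12\log(dQ_j/dP_j)\}$ in the new coordinate. As $a\to\infty$,
$$a^{1/2}h_j(t)\to J_0^{1/2}\,\frac{\gamma_j-1\{t<\gamma_j\}}{\{\gamma_j(1-\gamma_j)\}^{1/2}}$$
boundedly and almost everywhere. Thus $J_{a,a}\to J_0$ for each pair, and $a\int h_jh_l\to J_0e^{-|j-l|/2}$.

Let $D$ be the average of the $K$ joint densities on $(0,1)^{2a}$. Since $\int E\le1$, Jensen's inequality bounds the average of $\mathbb E\log E$ over the $K$ pairs by
$$\int D\log D\le\log\int D^2=\log\Bigl\{K^{-2}\sum_{j,l}\Bigl(1+\int h_jh_l\Bigr)^{2a}\Bigr\}.$$
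As $a\to\infty$, the right side converges to $\log\{K^{-2}\sum_{j,l}\exp(2J_0e^{-|j-l|/2})\}$. This limit tends to zero as $K\to\infty$. Choose first $K$ and then $a$ large. ∎
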